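# Computational Limits of Data Selection for Positive Semidefinite Alignment Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labeling $m$ of $n$ points in semi-supervised manifold learning leaves a principal submatrix of order $r=n-m$ of the alignment matrix. Yang, Li and Zha proposed to make this submatrix as well conditioned as possible. We study how closely a polynomial-time algorithm can follow this principle on arbitrary positive semidefinite matrices, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With exactly $m$ labels, no such algorithm can distinguish an optimal condition number of $1$ from one of at least $n^{1-\varepsilon}$. If the algorithm may label more points and leave only $\gamma r$ unlabeled, for fixed $0<\gamma<1$, the approximation threshold for the smallest eigenvalue is exactly $(1-\sqrt\gamma)^2$, the lower edge of the Marchenko–Pastur law. The lower bounds do not cover data of fixed intrinsic dimension.

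## 1 Introduction

Methods such as LLE and LTSA encode $n$ data points in a positive semidefinite alignment matrix $M$. Once the parameter vectors $Y_1$ of $m$ points are supplied, those of the other $r=n-m$ points are found from

$$M_{22}Y_2^{\mathrm T}=-M_{12}^{\mathrm T}Y_1^{\mathrm T}. \tag{1}$$

Yang, Li and Zha [19] proposed to choose the labeled points so as to minimize the condition number $\kappa(M_{22})$. For every positive semidefinite $M$, their algorithm brings $\lambda_{\min}(M_{22})$ within a factor $m(n-m)+1$ of the $r$th largest eigenvalue of $M$, and hence within that factor of the optimum. This leaves open whether an efficient method can come close to the best selection.

Other selection methods appear in [5, 18], and bounds in terms of the spectrum in [2, 15]. Exact optimization is NP-hard [3], even for graph Laplacians [17]. The strongest earlier inapproximability bounds we know of exclude only some constant factor; one follows from the hardness of maximizing volume [4]. For the related E-optimal design problem, integrality gaps limit the standard convex relaxation [11], but not other algorithms.

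We prove three results for general positive semidefinite matrices. The first two assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

1. Even when $m$ labels can make $M_{22}$ the identity, no polynomial-time algorithm using $m$ labels can guarantee $\kappa(M_{22})<n^{1-\varepsilon}$. With $p$ extra labels the barrier is $n^{2-\varepsilon}/(n+p^2)$ (Theorem 1).
2. Under the same promise, an algorithm that leaves $\gamma r$ points unlabeled, for fixed $0<\gamma<1$, cannot guarantee either of
$$\lambda_{\min}(M_{22})>(1-\sqrt\gamma)^2+\varepsilon,\qquad \kappa(M_{22})<\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^2-\varepsilon$$
(Theorem 2). Apart from $\varepsilon$, these are the limiting values for the Gram matrix of $\gamma r$ random unit vectors in $\mathbb R^r$.
3. For the smallest eigenvalue, every ratio below $(1-\sqrt\gamma)^2$ is attainable on all inputs (Theorem 3). This matches the second result exactly, and the first up to $n^{\varepsilon}$ when $p\ge\sqrt n$.

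The lower bounds are the main contribution. The algorithm is a semidefinite program followed by the theorem of Spielman and Srivastava [15]. Reductions from exact cover and label cover to column selection were used in [3, 4]. Our second reduction follows the pattern of Feige's reduction to set cover [6], with random orthogonal decompositions replacing his partition systems. Its analysis uses the resolvent method for Haar matrices, as in [12].

## 2 An Illustrative Example

Let $U$ be a $D\times D$ orthogonal matrix, let $A=[I,\ U]$, and put

$$M=A^{\mathrm T}A=\begin{bmatrix}I&U\\U^{\mathrm T}&I\end{bmatrix},\qquad m=D.$$

Labeling either half gives $M_{22}=I$. If $U=I$, the two halves can be mixed freely, and there are $2^D$ perfect selections.

A random rotation $U$ behaves differently. By Lemma 1 below and a union bound, with high probability every selection that keeps between $D/4$ and $3D/4$ columns of each half has $\lambda_{\min}(M_{22})=O(1/D)$. A good selection must therefore commit almost entirely to one half. Random rotations thus turn blocks of columns into Boolean variables.

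## 3 The Data Selection Problem

Let $\lambda_*(M,r)$ be the largest value of $\lambda_{\min}$ over principal submatrices of order $r$. We study the following question.

> Given $M$ and $k\le r$, how large a fraction of $\lambda_*(M,r)$ can be secured in polynomial time by a principal submatrix of order $k$?

The case $k=r$ is the exact budget, and $p=r-k$ is the number of extra labels.

Our hard matrices have the form $M=A^{\mathrm T}A$, where $A$ has unit columns. Every principal submatrix $G$ then satisfies $\kappa(G)\ge1/\lambda_{\min}(G)$. We write $T$ for the set of unlabeled indices and $A_T$ for the corresponding columns. By interlacing, enlarging $T$ cannot increase $\lambda_{\min}$ or decrease $\kappa$.

A *reduction* means a randomized polynomial-time map from the instances of an NP-hard decision problem to rational matrices. We describe our reductions with exact Haar rotations. To implement them, sample each rotation to polynomially many bits, factor it into Householder reflections, and round the Householder vectors. Outside an event of negligible probability, this gives an exactly orthogonal rational matrix within $2^{-n}$ of the rotation. Our exact identities use only orthogonality, and the eigenvalue estimates change by exponentially small amounts.

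## 4 Data Selection: Theory

We first show that two subspaces of nearly complementary dimensions almost meet, with very high probability.

**Lemma 1** *There are absolute constants $C,c>0$ with the following property. Let $\zeta D\le j\le(1-\zeta)D$ and $1\le p\le\zeta D/4$. Let $K\subset\mathbb R^D$ be a fixed subspace of codimension at most $j+p$, and let $F$ be a uniformly random subspace of dimension $j$. With probability at least $1-Ce^{-cp^2}$, some unit vector of $F$ lies within distance $Cp/(\zeta D)$ of $K$.*

**Proof** We use Szarek's estimate [16, Theorem 1.2]: for $1\le q\le h/2$, the $q$ smallest singular values of an $h\times h$ standard Gaussian matrix are at most $C_1q/\sqrt h$, except with probability $C_1e^{-c_1q^2}$. Here $C_1,c_1>0$ are absolute constants.

Put $h=j+p$. After shrinking and rotating $K$, we may assume that it consists of the vectors whose first $h$ coordinates vanish. Realize $F$ as the range of a $D\times j$ standard Gaussian matrix $Z$. Let $Z_1$ be its first $h$ rows and $Z_2$ the rest.

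Append $p$ Gaussian columns to $Z_1$, and apply the estimate with $q=2p$. Appending columns does not decrease the $i$th largest singular value. Hence the last $p$ right singular vectors $v_1,\dots,v_p$ of $Z_1$ satisfy

$$\|Z_1v_i\|\le 2C_1p/\sqrt h.$$

These vectors are independent of $Z_2$, so $\sum_i\|Z_2v_i\|^2$ is chi-squared with $p(D-h)\ge p^2$ degrees of freedom. It is at least half its mean, except with probability $e^{-p^2/16}$. Some $i$ then has $\|Z_2v_i\|^2\ge(D-h)/2$.

Since $h(D-h)\ge\frac34\zeta^2D^2$, the unit vector $Zv_i/\|Zv_i\|$ lies within $4C_1p/(\zeta D)$ of $K$. □

**Theorem 1** *For every $\varepsilon>0$ there is a reduction producing positive semidefinite matrices $M$ of order $n=3r$, with unit diagonal and $M^2=3M$, such that:*

*(i) for a yes-instance, $I_r$ is a principal submatrix of $M$;*

*(ii) for a no-instance, with probability at least $2/3$, every principal submatrix $G$ of order $r-p$, for every $0\le p<r$, satisfies*

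$$\lambda_{\min}(G)\le n^{\varepsilon}\Big(\frac1n+\frac{p^2}{n^2}\Big). \tag{2}$$

**Proof** We reduce from exact cover by triples, which is NP-complete even when each element lies in exactly three triples [7]. There are then $s$ elements and $s$ triples, and we may assume $3\mid s$.

Let $N$ be a sufficiently large fixed power of $s$, and put $D=3N$ and $r=sN$. Write $\mathbb R^r$ as an orthogonal sum of $s$ copies of $\mathbb R^N$, one for each element. A triple $f$ determines a coordinate subspace $E_f$ of dimension $D$. Choose an independent Haar orthonormal basis of each $E_f$, and call it block $f$. Let $A$ have all these $n=sD$ vectors as columns.

Then $AA^{\mathrm T}=3I$, so $M=A^{\mathrm T}A$ satisfies $M^2=3M$. The blocks of an exact cover form an orthonormal basis of $\mathbb R^r$, which proves (i).

Suppose there is no exact cover. Put $\zeta=1/(6s)$ and $p_0=\lceil\sqrt{2n/c}\,\rceil$, with $c$ from Lemma 1. For our $N$ we have $p_0\le\zeta D/4$. Fix a set $T$ of size $r-p$, where $p_0\le p\le\zeta D/4$. Let $j_f$ be the number of columns it keeps from block $f$, and let $F_f$ be their span. Call $f$ *full* if $j_f>(1-\zeta)D$.

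Suppose two full triples share an element. Each of their spans meets that element's copy of $\mathbb R^N$ in dimension greater than $N-\zeta D\ge N/2$. The two spans then intersect nontrivially, and $G=A_T^{\mathrm T}A_T$ is singular.

Otherwise the full triples are disjoint, so there are at most $s/3-1$ of them. They contribute at most $r-D$ columns. Blocks with $j_f<\zeta D$ contribute at most $D/6$ columns altogether. Since $p<5D/6$, some block $f$, determined by $T$ alone, has

$$\zeta D\le j_f\le(1-\zeta)D.$$

Condition on all other blocks. If their kept columns are dependent, $G$ is singular. If not, these columns span a space $H$ of codimension $j_f+p$ in $\mathbb R^r$. Apply Lemma 1 inside $E_f$, with $K=E_f\cap H$ and $F=F_f$.

Except with probability $Ce^{-2n}$, a unit vector of $F_f$ is within $Cp/(\zeta D)$ of $H$. Its difference from the nearest point of $H$ is $A_Tx$ for some $x$. We have $\|x\|\ge1$, because block $f$ is orthonormal. Since $\zeta D=n/(6s^2)$,

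$$\lambda_{\min}(G)=O(s^4p^2/n^2). \tag{3}$$

A union bound over at most $2^n$ sets makes (3) simultaneous for all these $T$ and $p$. For $p>\zeta D/4$, (3) holds because $\lambda_{\min}(G)\le1$. For $p<p_0$, interlacing and the case $p_0$ give $\lambda_{\min}(G)=O(s^4/n)$. Our choice of $N$ makes the factors $O(s^4)$ smaller than $n^\varepsilon$. □

**Remark 1** The conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [8] is equivalent to the statement that every real orthogonal projector $P$ of order $n$ and rank $r$ has $\lambda_*(P,r)\ge1/n$. It was recently proved for rank two [14]. Since $M/3$ is a projector, improving the exponent $1$ in (2) at $p=0$ would refute the conjecture.

Theorem 1 gives no information when $p$ is proportional to $n$. For that range we reduce from label cover.

An instance of label cover is a bipartite multigraph $(V,W,E)$, two alphabets $\mathcal A,\mathcal B$, and a map $\pi_e:\mathcal A\to\mathcal B$ for each edge. An assignment of letters $\alpha(v)\in\mathcal A$ and $\beta(w)\in\mathcal B$ *satisfies* $e=(v,w)$ if $\pi_e(\alpha(v))=\beta(w)$. Given weights $x_{v\alpha}\in[0,1]$, write

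$$x_v=\sum_\alpha x_{v\alpha},\qquad y_{e\beta}=\sum_{\alpha:\,\pi_e(\alpha)=\beta}x_{v\alpha}\quad\text{for }e=(v,w).$$

**Lemma 2** *Fix an integer $t\ge2$. Consider instances with alphabets of constant size in which:*

- *the vertices of $V$ have a common degree $\Delta$, and those of $W$ have degree $t$;*
- *parallel edges carry the same map;*
- *for every $v$ and $\alpha\ne\alpha'$, at most a fraction $t^{-3}$ of the edges at $v$ have $\pi_e(\alpha)=\pi_e(\alpha')$.*

*It is NP-hard to distinguish instances in which all edges can be satisfied from those in which*

$$\operatorname*{avg}_{w\in W}\ \sum_\beta\Big(\frac1t\sum_{e\ni w}y_{e\beta}\Big)^2\le\frac3t \tag{4}$$

*for all weights with $\max_vx_v\le t$ and $\operatorname{avg}_vx_v\le1$.*

**Proof** Put $\eta=t^{-3}$. By the PCP theorem and parallel repetition [1, 13], applied to the regular formulas of [6], it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\eta$ of the edges can be satisfied. This holds on simple biregular graphs with constant alphabets.

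We obtain the third property by Khot's smoothing device [9]. Replace left vertices by $t^3$-tuples of left vertices. An edge selects one position and replaces the vertex there by a neighbor. Its map applies the old map in that position and the identity elsewhere.

Two distinct tuples of letters can collide for at most one choice of position. Fixing the position and the other vertices gives a copy of the old instance, so satisfiability and the bound $\eta$ are both preserved. Call the resulting right vertex set $W_0$.

Next create a right vertex for each $w_0\in W_0$ and each ordered $t$-tuple of edges at $w_0$, with repetition allowed. Give it copies of those $t$ edges. Every edge is copied equally often, so the three listed properties hold. Satisfiability is again preserved.

Let $\bar y_{w_0\beta}$ be the average of $y_{e\beta}$ over the edges at $w_0$. The entries of a random $t$-tuple are independent, so the left side of (4) is at most

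$$\frac1t\operatorname*{avg}_e\sum_\beta y_{e\beta}^2+\operatorname*{avg}_{w_0}\sum_\beta\bar y_{w_0\beta}^{\,2}.$$

By the third property, the first term is at most

$$t^{-1}\operatorname*{avg}_v(x_v+\eta x_v^2)\le t^{-1}+\eta.$$

The second term is at most $t\operatorname{avg}_{w_0}\max_\beta\bar y_{w_0\beta}$. Give each $w_0$ a maximizing letter. Give $v$ the letter $\alpha$ with probability $x_{v\alpha}/t$, and an arbitrary letter with the remaining probability. In a no-instance this shows that $\operatorname{avg}_{w_0}\max_\beta\bar y_{w_0\beta}\le t\eta$.

The total is at most $t^{-1}+\eta+t^2\eta\le3/t$. □

We now turn such an instance into a matrix. Put $s=|E||\mathcal A||\mathcal B|$. For an integer $N$, let

$$\mathbb R^r=\bigoplus_{e\in E}\mathbb R^N.$$

The edges at $v$ determine a coordinate subspace $H_v$ of dimension $D=\Delta N$. The edges at $w$ determine a coordinate subspace $H_w$ of dimension $h=tN$. Each of the families $(H_v)$ and $(H_w)$ is an orthogonal decomposition of $\mathbb R^r$.

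Choose independent Haar rotations $U_{v\alpha}$ of $H_v$ and $Q_{w\beta}$ of $H_w$. Regard $U_{v\alpha}$ as an $r\times D$ matrix with range $H_v$, and extend $Q_{w\beta}$ by zero on $H_w^\perp$. Define

$$A_{v\alpha}=\Big(\sum_{w\sim v}Q_{w,\pi_{vw}(\alpha)}\Big)U_{v\alpha}, \tag{5}$$

where the sum is over distinct neighbors of $v$. This sum acts isometrically on $H_v$, so each block $A_{v\alpha}$ has orthonormal columns. Let $A$ consist of all the blocks. It has $n\le sN$ columns.

Fix a set $T$ of columns, and put $G=A_T^{\mathrm T}A_T$. Let $X_w$ consist of the $h$ rows of $A_T$ belonging to $H_w$. Obtain $B_{w\beta}$ from $X_w$ by keeping the columns from blocks $(v,\alpha)$ with $v\sim w$ and $\pi_{vw}(\alpha)=\beta$, and setting the others to zero. Thus

$$X_w=\sum_\beta B_{w\beta},\qquad G=\sum_wX_w^{\mathrm T}X_w.$$

The matrix $B_{w\beta}$ is $Q_{w\beta}$ times a matrix depending only on the $U$'s. Set

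$$\mu_{w\beta}=\frac{\|B_{w\beta}\|_{\mathrm F}^2}{h},\qquad \Gamma=\sum_{w,\beta}B_{w\beta}^{\mathrm T}B_{w\beta}.$$

For $R=(G-zI)^{-1}$, define

$$u_{w\beta}=\frac{\operatorname{trace}(B_{w\beta}RX_w^{\mathrm T})}{h},\qquad g_{w\beta}=\frac{\operatorname{trace}(B_{w\beta}RB_{w\beta}^{\mathrm T})}{h},$$

and put $u_w=\sum_\beta u_{w\beta}$ and $g_w=\sum_\beta g_{w\beta}$.

**Lemma 3** *There is an absolute constant $C_2$ such that the following holds. Fix $T$, $\lambda\in\mathbb R$ and $0<\xi<1$. Let $z=\lambda+\mathrm i\xi$ and $N\ge(s/\xi)^{C_2}$. With probability at least $1-4^{-n}$, for all $w$ and $\beta$,*

$$|\mu_{w\beta}-\mathbb E\mu_{w\beta}|\le\xi,\qquad \|\Gamma-I\|_{\mathrm F}^2\le\mathbb E\|\Gamma-I\|_{\mathrm F}^2+\xi r, \tag{6}$$

$$\big|u_{w\beta}(1-u_{w\beta})-g_{w\beta}(1-u_w)\big|\le\xi. \tag{7}$$

**Proof** Let $\Phi$ be the expression inside the absolute value in (7). Abbreviate $B=B_{w\beta}$ and $X=X_w$, and put

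$$Y=BRX^{\mathrm T},\qquad Z=BRB^{\mathrm T},\qquad S=XRX^{\mathrm T}.$$

These three matrices have norm at most $s/\xi$, since $\|B\|_2,\|X\|_2\le\sqrt s$ and $\|R\|_2\le1/\xi$.

For skew-symmetric $\Omega$, replace $Q_{w\beta}$ by $e^{\theta\Omega}Q_{w\beta}$ and differentiate at $\theta=0$. Then

$$\dot B=\dot X=\Omega B,\qquad \dot G=X^{\mathrm T}\Omega B-B^{\mathrm T}\Omega X,\qquad \dot R=-R\dot GR,$$

which gives

$$\dot Y=\Omega Y+Z\Omega S-Y\Omega Y-Z\Omega.$$

By Haar invariance, $\mathbb E\dot Y=0$. Take $\Omega=e_ie_j^{\mathrm T}-e_je_i^{\mathrm T}$, read off entry $(i,j)$, and sum over $i,j$. For any $h\times h$ matrices $P,P'$,

$$\sum_{i,j}\big(P(e_ie_j^{\mathrm T}-e_je_i^{\mathrm T})P'\big)_{ij}=\operatorname{trace}P\,\operatorname{trace}P'-\sum_{i,j}P_{ij}P'_{ij}.$$

The last sum has modulus at most $h\|P\|_2\|P'\|_2$. The four products of traces add up to $h^2\Phi$. Therefore

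$$|\mathbb E\Phi|\le 4s^2/(\xi^2h)\le\xi/2.$$

We next use the following concentration inequality [10, Theorem 5.17]. Let $f$ be a real function of independent Haar rotations, each of dimension at least $N$. If $f$ is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then

$$\Pr(|f-\mathbb Ef|\ge a)\le2\exp\big(-(N-2)a^2/(24L^2)\big).$$

The matrices $B$, $X$, $\Gamma$ and $R$ have dimensions at most $sN$ and operator norms at most $(s/\xi)^{O(1)}$. As functions of the rotations, they are $(s/\xi)^{O(1)}$-Lipschitz in Frobenius norm. For $R$ this follows from the resolvent identity.

We also have $|\operatorname{trace}P|\le\sqrt{sN}\,\|P\|_{\mathrm F}$ for square matrices of order at most $sN$. It follows that $\mu_{w\beta}$, $\|\Gamma-I\|_{\mathrm F}^2/r$, $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$ are all Lipschitz with constant $(s/\xi)^{O(1)}/\sqrt N$.

Each of these at most $3s+1$ functions is within $\xi/4$ of its mean, except with probability $2\exp(-N^2(\xi/s)^{O(1)})$. For large $C_2$, the total failure probability is below $4^{-sN}\le4^{-n}$. □

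In a no-instance, (4) forces any selection to be spread over many independent rotations. We now show that it is then no better conditioned than a random set of vectors.

**Theorem 2** *Fix $0<\gamma<1$ and $\varepsilon>0$. There is a reduction producing pairs $(M,r)$, with $M$ positive semidefinite of unit diagonal and rank at most $r$, such that:*

*(i) for a yes-instance, $I_r$ is a principal submatrix of $M$;*

*(ii) for a no-instance, with probability at least $2/3$, every principal submatrix $G$ of order at least $\gamma r$ satisfies*

$$\lambda_{\min}(G)\le(1-\sqrt\gamma)^2+\varepsilon,\qquad \kappa(G)\ge\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^2-\varepsilon. \tag{8}$$

**Proof** Take $M=A^{\mathrm T}A$, with $A$ given by (5). If an assignment satisfies all edges, then

$$[A_{v,\alpha(v)}]_{v\in V}=\Big(\sum_wQ_{w,\beta(w)}\Big)[U_{v,\alpha(v)}]_{v\in V}.$$

This is a product of two orthogonal $r\times r$ matrices, which proves (i).

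For (ii), fix a small $\delta\in(0,1)$, and let $\lambda$ be either

$$(1-\sqrt\gamma)^2+\delta\qquad\text{or}\qquad(1+\sqrt\gamma)^2-\delta.$$

In both cases $0<\lambda<4$ and $(1-\sqrt\lambda)^2<\gamma$. Choose the constant $t$ so that, for both values,

$$(1-\sqrt\lambda)^2+\frac{1500}{\delta^4t}<\gamma. \tag{9}$$

We write $\tilde O(\xi)$ for a quantity bounded by $\xi$ times a polynomial in $s$ that depends only on $\delta$ and $t$. We take $\xi$ to be a sufficiently large negative power of $s$, and then $N=\lceil(s/\xi)^{C_2}\rceil$. The reduction has polynomial size.

Fix $T$ of size $k=\lceil\gamma r\rceil$. Let $x_{v\alpha}$ be the fraction of block $(v,\alpha)$ that $T$ keeps, so that $\operatorname{avg}_vx_v=k/r\le1$. All blocks at $v$ lie in a space of dimension at most $\Delta h=tD$. If some $x_v>t$, then $G$ is singular and (8) holds. Assume from now on that every $x_v\le t$.

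*The selection is spread out.* The kept columns of $U_{v\alpha}$ have expected squared mass $x_{v\alpha}N$ on each edge at $v$. Hence

$$\mathbb E\mu_{w\beta}=\frac1t\sum_{e\ni w}y_{e\beta}.$$

Now partition $\Gamma$ according to the pairs $(v,\alpha)$. Its diagonal blocks are identities. Blocks with $v\ne v'$ vanish, since the $Q$'s cancel in $B_{w\beta}^{\mathrm T}B_{w\beta}$ and $H_v,H_{v'}$ use disjoint coordinates.

For $\alpha\ne\alpha'$ at the same $v$, the block is the kept part of $U_{v\alpha}^{\mathrm T}\Pi U_{v\alpha'}$. Here $\Pi$ projects onto the edges at $v$ with $\pi_e(\alpha)=\pi_e(\alpha')$. Its expected squared Frobenius norm is

$$x_{v\alpha}x_{v\alpha'}\operatorname{trace}\Pi\le x_{v\alpha}x_{v\alpha'}D/t^3.$$

Thus $\mathbb E\|\Gamma-I\|_{\mathrm F}^2\le t^{-3}D\sum_vx_v^2\le r/t^2$. On the event of Lemma 3, (4) and (6) give

$$\operatorname*{avg}_w\sum_\beta\mu_{w\beta}^2\le\frac3t+\tilde O(\xi),\qquad \frac{\|\Gamma-I\|_{\mathrm F}}{\sqrt r}\le\frac1t+\tilde O(\xi). \tag{10}$$

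*Passing to a real resolvent.* On that event, suppose for a contradiction that

$$G-\lambda I\succeq\delta I\qquad\text{or}\qquad G-\lambda I\preceq-\delta I. \tag{11}$$

The resolvents at $\lambda$ and $\lambda+\mathrm i\xi$ then have norm at most $1/\delta$ and differ by at most $\xi/\delta^2$. So we may evaluate everything at $z=\lambda$, and (7) becomes

$$u_{w\beta}-u_{w\beta}^2=g_{w\beta}(1-u_w)+\tilde O(\xi). \tag{12}$$

Now $R$ is real and definite, and

$$\|A_TRA_T^{\mathrm T}\|_2=\|I+\lambda R\|_2\le5/\delta.$$

Consequently $|u_w|\le5/\delta$. Also $|g_{w\beta}|\le\mu_{w\beta}/\delta$. The Cauchy–Schwarz inequality for the definite form $\operatorname{trace}(BRX^{\mathrm T})$ gives

$$u_{w\beta}^2\le g_{w\beta}u_w\le5\mu_{w\beta}/\delta^2.$$

Substitution in (12) improves this to $|u_{w\beta}|\le11\mu_{w\beta}/\delta^2+\tilde O(\xi)$. Put $b_w=\sum_\beta u_{w\beta}^2$. By (10),

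$$\operatorname*{avg}_wb_w\le\frac{363}{\delta^4t}+\tilde O(\xi). \tag{13}$$

*A scalar inequality.* Summing (12) over $\beta$ gives

$$u_w-b_w=g_w(1-u_w)+\tilde O(\xi).$$

If $R\succ0$, put $\theta=1+g_w\ge1$. Solving for $u_w$ gives

$$u_w-\lambda g_w=1+\lambda-\frac1\theta-\lambda\theta+\frac{b_w}{\theta}+\tilde O(\xi).$$

If $R\prec0$, put $\theta=1-u_w\ge1$. Solving for $g_w$ gives

$$u_w-\lambda g_w=1+\lambda-\theta-\frac\lambda\theta+\frac{\lambda b_w}{\theta}+\tilde O(\xi).$$

In either case, the arithmetic–geometric mean inequality yields

$$u_w-\lambda g_w\le(1-\sqrt\lambda)^2+4b_w+\tilde O(\xi). \tag{14}$$

*Averaging.* Since $|W|h=r$ and $(G-\lambda I)R=I_k$,

$$\operatorname*{avg}_w(u_w-\lambda g_w)=\frac{\operatorname{trace}((G-\lambda\Gamma)R)}r=\frac kr-\frac{\lambda\operatorname{trace}((\Gamma-I)R)}r.$$

By (10) and $\|R\|_{\mathrm F}\le\sqrt r/\delta$, this is at least $\gamma-4/(\delta t)-\tilde O(\xi)$. Combining it with (13) and (14), we obtain

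$$\gamma\le(1-\sqrt\lambda)^2+\frac{1456}{\delta^4t}+\tilde O(\xi).$$

For our choice of $\xi$, this contradicts (9). Hence (11) fails on the event of Lemma 3.

Take a union bound over both values of $\lambda$ and at most $2^n$ sets $T$. With probability at least $1-2^{1-n}$, every nonsingular $G$ of order $k$ has

$$\lambda_{\min}(G)<(1-\sqrt\gamma)^2+2\delta,\qquad \lambda_{\max}(G)>(1+\sqrt\gamma)^2-2\delta.$$

For small $\delta$ this gives (8). Interlacing extends it to larger orders. □

## 5 Data Selection: Algorithm

We use the restricted invertibility theorem of Spielman and Srivastava [15] in the following form. Given a nonzero matrix $B$ with $\ell$ columns and $0<\gamma<1$, one can find in polynomial time $\lfloor\gamma\|B\|_{\mathrm F}^2/\|B\|_2^2\rfloor$ columns whose Gram matrix has smallest eigenvalue at least

$$(1-\sqrt\gamma)^2\|B\|_{\mathrm F}^2/\ell. \tag{15}$$

This bound involves the norms of $B$, not the best selection. A semidefinite program supplies a matrix $B$ for which the two are related.

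**Algorithm 1** SELECT$(M,r,k,\varepsilon)$:

1. Factor $M=A^{\mathrm T}A$, with columns $a_1,\dots,a_n$.
2. Maximize $\tau$ over $\tau$, $x\in[0,1]^n$ and symmetric $Y$, subject to
$$\sum_ix_i=r,\qquad 0\preceq Y\preceq\sum_ix_ia_ia_i^{\mathrm T},\qquad Y\preceq\tau I,\qquad \operatorname{trace}Y\ge r\tau.$$
If $\tau=0$, return any $k$ indices.
3. Put $q=\lceil n/\varepsilon\rceil$, $S=\sum_i\lceil qx_i\rceil a_ia_i^{\mathrm T}$ and $L=(qY)^{1/2}(S^\dagger)^{1/2}$.
4. Form $B$ from $\lceil qx_i\rceil$ copies of each $La_i$. Select $k$ of its columns using (15) with $\gamma=k/r$.
5. Return the corresponding index set $T$. Label the points outside $T$ and solve (1).

**Theorem 3** *Let $M$ be positive semidefinite, $1\le k<r\le n$ and $0<\varepsilon<1$. Algorithm 1 returns a principal submatrix $M_{22}$ of order $k$ with*

$$\lambda_{\min}(M_{22})\ge(1-\varepsilon)\big(1-\sqrt{k/r}\big)^2\lambda_*(M,r). \tag{16}$$

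**Proof** Assume $\lambda_*=\lambda_*(M,r)>0$, since otherwise the bound is trivial. Let $x$ indicate an optimal set, and let $Y$ be $\lambda_*$ times the projector onto the span of its columns. This is feasible with $\tau=\lambda_*$, so Step 2 returns $\tau\ge\lambda_*$.

In Step 3 we have $qY\preceq S$. Hence $\|L\|_2\le1$ and

$$BB^{\mathrm T}=LSL^{\mathrm T}=qY.$$

It follows that $\|B\|_{\mathrm F}^2\ge qr\tau$ and $\|B\|_2^2\le q\tau$. Moreover, $B$ has at most $qr+n\le(1+\varepsilon)qr$ columns.

Thus (15) supplies at least $k$ columns whose Gram matrix has smallest eigenvalue at least $(1-\sqrt{k/r})^2\tau/(1+\varepsilon)$. They are independent, so they come from distinct indices. Finally, $\|A_Ty\|\ge\|LA_Ty\|$ for every $y$, which proves (16). □

The algorithm solves one semidefinite program and makes one call to (15). For rational $M$, a positive $\lambda_*$ is at least inverse exponential in a polynomial of the input length. Polynomially many bits of precision therefore suffice, at the cost of another factor $1-\varepsilon$. The running time is polynomial in the input length and $1/\varepsilon$.

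By Theorems 2 and 3, the supremum of the ratios achievable in polynomial time for $k=\lceil\gamma r\rceil$ is exactly $(1-\sqrt\gamma)^2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $k=r-p$, the ratio in (16) is at least $(1-\varepsilon)p^2/(4n^2)$. This matches (2) up to $O(n^\varepsilon)$ whenever $p\ge\sqrt n$.

## 6 Consequences

In this section we assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and $A$ and $M$ are the matrices from Theorem 1.

EXAMPLE 1. The matrix $\frac16[A,-A]^{\mathrm T}[A,-A]$ is an orthogonal projector that annihilates the constant vector. Complete that vector to a basis of the null space, and use the other basis vectors as coordinates of $2n$ points. The projector is then the LTSA alignment matrix of these points, with one neighborhood containing all of them.

A nonsingular principal submatrix uses at most one of each pair $\pm a_i$. So the gap between condition numbers $1$ and $n^{1-\varepsilon}$ holds for LTSA matrices when dimension and neighborhood size are unrestricted.

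EXAMPLE 2. In a column-pivoted QR factorization of $A$, the leading $r\times r$ block satisfies $R_{11}^{\mathrm T}R_{11}=A_T^{\mathrm T}A_T$. The best value of $\sigma_{\min}(R_{11})$ therefore cannot be approximated within $n^{1/2-\varepsilon}$ in polynomial time.

Since $A^{\mathrm T}/\sqrt3$ has orthonormal columns, the same holds for choosing the square submatrix of an orthonormal basis with the largest least singular value. That is the selection step in the algorithm of [19].

EXAMPLE 3. E-optimal design with $r$ experiments in $\mathbb R^r$ asks for $r$ of the vectors $a_i$ maximizing $\lambda_{\min}(\sum a_ia_i^{\mathrm T})$. For square $A_T$ this equals $\lambda_{\min}(A_T^{\mathrm T}A_T)$. The problem thus has no polynomial-time approximation within $r^{1-\varepsilon}$, with or without repetitions.

EXAMPLE 4. The budget in Theorem 1 is $m=2n/3$. Appending to $M$ an identity block of any polynomial size preserves both cases of the theorem for this $m$. Hence condition numbers $1$ and $m^{1-\varepsilon}$ remain indistinguishable when $m$ is an arbitrarily small fixed power of the number of points.

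## 7 Conclusions and Remarks

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the data selection principle cannot be approximated within $n^{1-\varepsilon}$ on general positive semidefinite matrices, even when a perfectly conditioned selection exists. Extra labels make approximation possible. When a fixed fraction of the remaining points may also be labeled, we have determined the threshold for the smallest eigenvalue exactly.

Several questions remain. At the exact budget, our lower bound $n^{1-\varepsilon}$ is still separated from the guarantee $m(n-m)+1$ of [19]. Algorithm 1 controls only the smallest eigenvalue, and we do not know whether the condition number in (8) can be attained. Both reductions are randomized. Finally, they do not produce data of fixed intrinsic dimension with small neighborhoods, where better algorithms may exist. Our results show that such algorithms would have to use more about the alignment matrix than positive semidefiniteness.
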